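# Imputation That Preserves the Markov Boundary of Every Response

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-X knockoffs control the False Discovery Rate (FDR) without a model for the response, but imputing missing covariates changes which variables are null. Koyuncu, Gittens and Yener avoid this by assuming that the missing variables carry no additional information about the response. They ask whether the null set can be preserved under weaker conditions. We show that no condition on the response is needed. For Gibbs designs, including dense Ising models and hidden Markov models, entries missing independently at a small rate $p$ can be converted exactly into Berkson error of rate $O(p)$. The resulting imputation never looks at the response and preserves the Markov boundary of every response. It retains a $1-O(p)$ share of each additive effect, uniformly in the dimension. We also find the critical missingness rate above which no imputation preserves the nulls and retains a dimension-free share of the signal. Finally, for sparse Gaussian designs we give a closed-form imputation that also preserves the covariate distribution, so that existing knockoff samplers apply unchanged.

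## 1 Introduction

Large datasets are usually imputed once and then analyzed many times, often against responses that the imputer never saw. When the analysis is feature selection, the imputed data should have the same relevant variables as the complete data. Standard imputations lack this property. If an important variable is imputed imperfectly, its correlated neighbors inherit part of its association with the response.

Formally, let $X=(X_1,\dots,X_d)$ be the explanatory variables, $Y$ the response and $\hat X$ the imputed vector. The null sets before and after imputation are

$$\mathcal H_0=\{j: Y\perp X_j\mid X_{-j}\},\qquad \mathcal H_0^{\rm imp}=\{j: Y\perp \hat X_j\mid \hat X_{-j}\}.$$

When $X$ has a positive density, the complement of $\mathcal H_0$ is the Markov boundary of $Y$. Given the law $P_X$ and complete data, model-X knockoffs [2] select a set $\hat S$ with

$$\mathbb E\left[\frac{|\hat S\cap\mathcal H_0|}{\max(1,|\hat S|)}\right]\le q. \tag{1}$$

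On imputed data the guarantee refers, at best, to $\mathcal H_0^{\rm imp}$.

Koyuncu, Gittens and Yener [1] identified this problem. They recover (1) when the data are Missing At Random (MAR) and the missing variables are independent of $Y$ given the observed ones. They call the latter condition Missingness with Ignorable Response (MIR). As they point out, in their example of MIR the incomplete variables could simply be dropped. They propose two directions: preserving the null set rather than the joint distribution, and exploiting a known missingness mechanism.

This paper carries out both. The idea is to construct $\hat X$ so that the true vector $X$ is a coordinatewise noisy copy of $\hat X$. Noise in this direction is called Berkson error [3], and it cannot move an association from one variable to another. We obtain such an $\hat X$ by removing from $X$ a small amount of noise that was never added. This operation overwrites some entries without reading them. We show that it can be coupled to the missingness pattern so that no missing entry is ever read.

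Section 2 states the problem and two obstacles. Section 3 contains the general constructions. Section 4 treats Gaussian designs, including the one simulated in [1]. Section 5 discusses related work and limitations.

The contributions are the following.

- We convert missing data exactly into Berkson error, with a loss of the optimal order $p$ in any dimension (Theorem 1). For hidden Markov models this takes polynomial time (Proposition 4).
- For designs whose interactions of order $s$ decay like $\lambda^{-s}$, we show that the critical missingness rate is $1-1/\lambda$ (Theorem 2).
- For Gaussian graphical models, we preserve both the nulls and $P_X$ without knowing the law of the missingness pattern (Theorem 3).
- We show that keeping the observed entries and drawing the others from a density cannot work, and that MAR alone is not enough (Propositions 1 and 2).

**Table 1: Notation.**

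| Notation | Explanation |
|---|---|
| $N$, $[d]$ | Number of i.i.d. rows; the set $\{1,\dots,d\}$ |
| $R$, $o$, $m$ | Observation indicators; observed and missing indices |
| $\mu=\bigotimes_j\mu_j$ | Reference product probability measure |
| $x^{k,a}$ | The vector $x$ with coordinate $k$ replaced by $a$ |
| $p$, $\epsilon$ | Missingness rate; Berkson error rate |

## 2 Background

We use one fact about knockoffs [2]. Suppose the rows are i.i.d., the knockoffs are generated without the response and are pairwise exchangeable with the covariates, and the scores satisfy the swap condition. Then the knockoff+ filter controls the FDR for the null set of those covariates.

### 2.1 Valid and Exact Imputations

All variables take values in standard Borel spaces. The data are Missing Completely At Random (MCAR) if $R\perp(X,Y)$. We write MCAR$(p)$ if, in addition, entries are missing independently with probability $p\in(0,1)$. Section 3.5 reduces other mechanisms to this one.

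An *imputation* is a randomized map from $(X_o,R)$ to $\hat X=(\hat X_1,\dots,\hat X_d)$. It may use $P_X$ and the law of $R$, and it may alter observed entries. It may not use $Y$, so $\hat X\perp Y\mid X$ under MCAR.

An imputation is **valid** if $\mathcal H_0\subseteq\mathcal H_0^{\rm imp}$ for every $P_{Y\mid X}$. It is **exact** if equality always holds. Taking for $Y$ all indicator functions of $X_{-j}$ shows that a valid imputation satisfies

$$X_{-j}\perp \hat X_j\mid \hat X_{-j}\qquad\text{for all } j. \tag{2}$$

We must also measure how much signal survives. Define the importance of variable $j$ by

$$I_j(Y;X)=\mathbb E\big(\mathbb E[Y\mid X]-\mathbb E[Y\mid X_{-j}]\big)^2 .$$

The **retention** of an imputation is the largest $\theta$ such that, for every $j$,

$$I_j(Y;\hat X)\ge\theta\, I_j(Y;X)\quad\text{whenever}\quad \mathbb E[Y\mid X]=g_1(X_j)+g_2(X_{-j})$$

with $g_1,g_2$ bounded.

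Exactness alone is easy: keep the complete rows and replace the others by independent draws from $P_X$. This has retention $(1-p)^{2d}$. In the other direction, no imputation has retention above $1-p$ for independent covariates. Indeed, for $Y=g_1(X_j)$,

$$I_j(Y;\hat X)\le\operatorname{Var}\mathbb E[Y\mid X_o,R]=(1-p)\,I_j(Y;X). \tag{3}$$

### 2.2 Effects of Keeping the Observed Entries

An example in [1] shows how imputation can turn a null variable into a non-null one. For continuous designs, no choice of imputation density prevents this.

**Proposition 1.** *Let $X$ have a positive density on $\mathbb R^d$ and assume MCAR$(p)$. Suppose an imputation sets $\hat X_o=X_o$ and draws $\hat X_m$ from a density depending on $(X_o,R)$. If it is valid, then $X_1,\dots,X_d$ are independent.*

*Proof.* Almost surely $R_l=\mathbf 1\{X_l=\hat X_l\}$, and the law of $\hat X$ is equivalent to Lebesgue measure. Fix $j\ne k$ and a bounded $f$. Put

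$$f_0=f(X_k)-\mathbb E[f(X_k)\mid X_{-\{j,k\}}],\qquad \Delta(X_{-k})=\mathbb E[f_0\mid X_{-k}].$$

The variable $Z=f_0\mathbf 1\{R_k=0,\ R_l=1\text{ for all }l\ne j,k\}$ is a function of $(X_{-j},\hat X_{-j})$. By (2), $\mathbb E[Z\mid\hat X]=c(\hat X_{-j})$ for some function $c$. Conditioning first on $(X_o,R,\hat X)$ gives

$$c(\hat X_{-j})=\Delta(\hat X_{-k})\,\mathbb P(m=\{k\}\mid\hat X).$$

The function $\Delta$ has conditional mean zero in $x_j$. So for almost every $x_{-j}$ it is nonpositive on a set of $x_j$ of positive measure, and nonnegative on such a set. Hence $c=0$ almost everywhere.

Taking absolute values and expectations yields $\mathbb P(m=\{k\})\,\mathbb E|\Delta(X_{-k})|=0$. Thus $X_k\perp X_j\mid X_{-\{j,k\}}$ for every pair. For a positive density this implies independence. ∎

### 2.3 Effects of an Unknown MAR Mechanism

Under MAR alone, no method can dispense with MIR and still detect weak effects. The proof uses the random partition device of Robins and Ritov [4].

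Let $X_1,X_2$ be uniform signs with correlation $\rho\in(0,1)$. Let $X_3$ be independent of them and uniform on $[0,1]$. Only $X_2$ can be missing, and $Y\in\{\pm1\}$.

**Proposition 2.** *Let $0<p\le1/4$ and $0<\beta\le p\rho/5$. Suppose a test of "$1\in\mathcal H_0$" has level $\alpha$ for this $P_X$ under all MAR mechanisms that observe $X_2$ with conditional probability at least $1/2$. Consider the alternative in which $\mathbb E[Y\mid X]=\beta X_1$ and $X_2$ is missing independently with probability $p$. For every $N$, the power against this alternative is at most $\alpha$.*

*Proof.* Define functions of $(x_1,x_2)$ by

$$\varphi_0=\beta x_1-\frac\beta p\Big(x_1-\frac{x_2}{\rho}\Big),\qquad \varphi_1=\frac{(1-p)\beta x_1-p\varphi_0}{1-2p}.$$

Both are bounded by $2\beta/(p\rho)$, and $2p\varphi_0+(1-2p)\varphi_1=\beta x_2/\rho$.

For $s=(s_+,s_-)\in\{0,1\}^2$, define a null model by

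$$\mathbb E[Y\mid X]=\varphi_{s_+}(1,X_2)+\varphi_{s_-}(-1,X_2)-\beta X_2/\rho\in[-1,1].$$

In this model $X_2$ is hidden by a fair coin if $s_{X_1}=0$, and is observed otherwise.

Now draw $s_+,s_-$ independently, each equal to $0$ with probability $2p$. Then $\mathbb E[Y\mid X,s_{X_1}=i]=\varphi_i$, and $X_2$ is missing with probability $p$ independently of $X$. In a complete row the conditional mean of $Y$ is

$$\frac{p\varphi_0+(1-2p)\varphi_1}{1-p}=\beta X_1.$$

In an incomplete row it is $\mathbb E[\varphi_0\mid X_1]=\beta X_1$. So one observed row has exactly the law of the alternative.

Split $[0,1]$ into $L$ equal cells and use an independent $s$ in each cell of $X_3$. Every realization is a null model with an allowed MAR mechanism. If the $N$ rows fall in distinct cells, their averaged law is that of the alternative. The power is therefore at most $\alpha+N^2/L$. Let $L\to\infty$. ∎

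## 3 Preserving the Null Hypothesis Set Under Imputation

For $\lambda>1$ and $K>0$, let $\mathcal G(\lambda,K)$ be the class of laws, in any dimension, whose density with respect to some product probability measure $\mu$ is proportional to $e^{H}$, where

$$H(x)=\sum_{S\subseteq[d]}\phi_S(x_S),\qquad \max_j\sum_{S\ni j}\lambda^{|S|}\|\phi_S\|_\infty\le K. \tag{4}$$

No sparsity or high-temperature condition is imposed. A pairwise model with $\max_j\sum_k\|\phi_{jk}\|_\infty\le K'$ lies in $\mathcal G(\lambda,\lambda^2K')$ for every $\lambda$, since single-site terms can be absorbed into $\mu$. In such a model every variable may depend on all the others, and a dataset may contain no complete row.

### 3.1 Berkson Imputation

Call an imputation **Berkson** if there are maps $F_j$ and a random element $W$, independent of $\hat X$, such that $X_j=F_j(\hat X_j,W)$ for all $j$. An important case is *overwriting*: for a random set $A$,

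$$X_A=\hat X_A,\qquad (A,X_{A^c})\perp\hat X. \tag{5}$$

**Proposition 3.** *Under MCAR, every Berkson imputation is valid. It is exact if (5) holds, $\mathbb P(A=[d])>0$, and the laws of $X$ and $\hat X$ are both equivalent to $\mu$.*

*Proof.* For bounded $f$, let $g(X)=\mathbb E[f(Y)\mid X]$. Variable $j$ is null exactly when every such $g$ has a version free of $x_j$. Since $\hat X\perp Y\mid X$,

$$\mathbb E[f(Y)\mid\hat X]=Tg(\hat X),\qquad Tg(x)=\mathbb E\,g\big(F_1(x_1,W),\dots,F_d(x_d,W)\big).$$

If $g$ is free of $x_j$, so is $Tg$. This proves validity.

For exactness, let $j$ be non-null and choose $f$ so that $g$ depends on $x_j$. Take the Hoeffding decomposition $g=\sum_Sg_S(x_S)$, in which $g_S$ has $\mu$-mean zero in each of its arguments. Choose a maximal $S\ni j$ with $g_S\neq0$.

Each $Tg_{S'}$ depends only on $x_{S'}$, so only $Tg_S$ can contribute to the $S$-component of $Tg$. By (5), $Tg_S$ equals $\mathbb P(S\subseteq A)\,g_S$ plus functions of proper subsets of $S$. Hence the $S$-component of $Tg$ is nonzero, and $j\notin\mathcal H_0^{\rm imp}$. ∎

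### 3.2 Converting Missing Data into Berkson Error

**Theorem 1.** *Let $P_X\in\mathcal G(\lambda,K)$ and $\delta=1-\lambda^{-1/2}$. Assume MCAR$(p)$ with $p\le\delta^3e^{-8K}/256$, and put $\epsilon=4e^{2K}p/\delta$. There is an imputation with the following properties.*

*(a) It satisfies (5). The set $A$ contains each index independently with probability $1-\epsilon$. Given $A$, the entries $X_j$ with $j\notin A$ are independent with laws $\mu_j$.*

*(b) It is exact. If $\mathbb E[Y\mid X]$ is bounded and has Hoeffding decomposition $\sum_Sg_S(X_S)$, then*

$$\mathbb E[Y\mid\hat X]=\sum_S(1-\epsilon)^{|S|}g_S(\hat X_S).$$

*(c) Its retention is at least $1-Cp$, where $C$ depends only on $\lambda$ and $K$.*

Thus every main effect and interaction keeps its shape and shrinks by a known factor. By (3), the order of the loss in (c) is optimal.

The proof needs some notation and two lemmas. An *expansion* of a function is a representation $f=\sum_Sf_S(x_S)$ together with known bounds $w_S\ge\sup|f_S|$. It is *nonnegative* if every $f_S\ge0$. Expansions are added termwise and multiplied by the rule $(fg)_S=\sum_{S'\cup S''=S}f_{S'}g_{S''}$. Bounds follow the same rules, with scalars replaced by their absolute values. This also defines power series of expansions.

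For weights $t\in[1,\infty)^d$, put

$$\|f\|_t=\sum_Sw_S\prod_{i\in S}t_i,\qquad \|f\|_{t,l}=\sum_{S\ni l}w_S\prod_{i\in S}t_i .$$

A scalar $t$ denotes equal weights. The product rule gives

$$\|fg\|_t\le\|f\|_t\|g\|_t,\qquad \|fg\|_{t,l}\le\|f\|_{t,l}\|g\|_t+\|f\|_t\|g\|_{t,l}.$$

Summing the power series, we obtain

$$\|e^f\|_t\le e^{\|f\|_t},\qquad \|e^f\|_{t,l}\le e^{\|f\|_t}\|f\|_{t,l},\qquad \|\log(1-f)\|_{t,l}\le2\|f\|_{t,l}, \tag{6}$$

where the last bound requires $\|f\|_t\le1/2$.

The first lemma says that a procedure which rarely reads any given coordinate can be run exactly on incomplete input. A *coin procedure* with input $x$ tosses $d$ coins in turn. Before toss $k$ it may draw auxiliary variables that do not depend on $x$. From these and the earlier outcomes it selects a nonnegative expansion $f_k$. Coin $k$ then shows heads with probability $f_k(x)$.

**Lemma 1.** *Let $\gamma>1$ and $1/\gamma<\pi<1$. Suppose that along every run, for all $k$ and $l$,*

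$$\|f_k\|_\gamma\le\tfrac12,\qquad 2\sum_i\|f_i\|_{\gamma,l}\le\pi-1/\gamma .$$

*Let $V$ contain each index independently with probability $\pi$, independently of the auxiliary variables. Then the run can be generated from $(V,x_V)$, with the correct law for every $x$. Moreover, coin $k$ shows heads only if $V$ contains a set whose bound in $f_k$ is positive.*

*Proof.* We maintain a set $V_k\subseteq V$, starting from $V_1=V$. The invariant is that, given the run before toss $k$, indices belong to $V_k$ independently with probabilities

$$\pi_l=\pi-2\sum_{i<k}\|f_i\|_{\gamma,l}\ge1/\gamma .$$

Condition on that past, and let $f_S,w_S$ be the terms and bounds of $f_k$. Draw a label $S$ with probability

$$w_S\,\mathbf 1\{S\subseteq V_k\}\Big/\prod_{l\in S}\pi_l .$$

These probabilities have a sum $\Phi(V_k)\le1/2$. With the remaining probability, draw no label and report tails. Given label $S$, report heads with probability $f_S(x_S)/w_S$. This reads only $x_V$. Averaged over $V_k$, label $S$ has probability $w_S$, so heads has probability $f_k(x)$.

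It remains to restore the invariant. Given the label or its absence, the outcome is independent of $V_k$. Let $c_l$ be the probability that $l\in V_k$, given the label or its absence and given $V_k\cap[l-1]$. This number does not involve $x$. If there is a label, then $c_l\in\{\pi_l,1\}$. Otherwise

$$c_l=\pi_l\,\frac{1-\mathbb E[\Phi\mid V_k\cap[l-1],\ l\in V_k]}{1-\mathbb E[\Phi\mid V_k\cap[l-1]]},$$

with expectations under the product law. The two expectations differ by at most $\|f_k\|_{\gamma,l}$, and the denominator is at least $1/2$. So in all cases

$$c_l\ge\pi_l':=\pi_l-2\|f_k\|_{\gamma,l}.$$

For $l=1,\dots,d$, keep each $l\in V_k$ with probability $\pi_l'/c_l$, and call the result $V_{k+1}$. Given the label, the outcome and all decisions on smaller indices, $l\in V_{k+1}$ has probability exactly $\pi_l'$. This restores the invariant. ∎

The second lemma controls the new interactions created by processing the variables one at a time. Fix $1<\gamma<\lambda$ and put

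$$\delta=1-\gamma/\lambda,\qquad M=e^{4K},\qquad B=8MK/\delta .$$

Let $H_0$ be the expansion (4). Given $H_{k-1}$, let $h_k$ consist of its terms with $S\ni k$, and let $\Lambda_k=e^{4h_k}$. An expansion is *dominated* by $\Lambda_k$ if its bounds are no larger than those of $\Lambda_k$.

**Lemma 2.** *Let $0<\eta\le\delta/(16M)$. Suppose each $H_k$ is obtained from $H_{k-1}$ either by deleting the terms of $h_k$, or by adding $\log(1-\eta G_k)$ with $G_k$ dominated by $\Lambda_k$. Then all these expansions are well defined, and for all $k$ and $l$,*

$$\|h_k\|_\gamma\le K,\qquad \|\Lambda_k\|_\gamma\le M,\qquad \sum_i\|\Lambda_i\|_{\gamma,l}\le B .$$

*Proof.* Let $t(k)$ give weight $\gamma$ to indices below $k$ and weight $\lambda$ to the others. Put

$$n_{k,l}=\|H_{k-1}\|_{t(k),l},\qquad b_{k,l}=\|h_k\|_{t(k),l}.$$

Assume $n_{k,l}\le K$ for all $l$, which holds for $k=1$. Then $\|h_k\|_{t(k)}=n_{k,k}\le K$. By (6),

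$$\|\Lambda_k\|_{t(k)}\le M,\qquad \|\Lambda_k\|_{t(k),l}\le4Mb_{k,l},\qquad \|\log(1-\eta G_k)\|_{t(k),l}\le8\eta Mb_{k,l}\le\tfrac\delta2b_{k,l}.$$

Lowering the weight of index $k$ from $\lambda$ to $\gamma$ reduces $\|H_{k-1}\|_{t,l}$ by exactly $\delta b_{k,l}$. Under either update, therefore,

$$n_{k+1,l}\le n_{k,l}-\tfrac\delta2b_{k,l}.$$

This closes the induction. Summing over $k$ gives $\sum_kb_{k,l}\le2K/\delta$. The claims follow because all weights are at least $\gamma$. ∎

*Proof of Theorem 1.* Take $\gamma=\sqrt\lambda$. The two definitions of $\delta$ then agree, and $1/\gamma=1-\delta$. The bound on $p$ gives

$$\epsilon M\le\delta^2e^{-2K}/64. \tag{7}$$

*Step 1: the denoised law.* Let $\nu_0$ be the density of $P_X$, and define

$$\nu_k(x)=\frac{\nu_{k-1}(x)-\epsilon\int\nu_{k-1}(x^{k,a})\,\mu_k(da)}{1-\epsilon}. \tag{8}$$

The functions $\nu_k$ and $\nu_{k-1}$ have the same integral over coordinate $k$. We show by induction that $\nu_k\propto e^{H_k}$ for a sequence as in Lemma 2.

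Let $h_{k,S}$ and $w_S$ be the terms and bounds of $h_k$. Then

$$G_{k,a}(x):=\frac{\nu_{k-1}(x^{k,a})}{\nu_{k-1}(x)}=e^{-2\sum_Sw_S}\exp\sum_{S\ni k}\big(h_{k,S}(x^{k,a})-h_{k,S}(x)+2w_S\big).$$

Each summand in the exponent lies in $[0,4w_S]$. So $G_{k,a}$ has a nonnegative expansion dominated by $\Lambda_k$, with constant term at least $e^{-2K}$. The same holds for $\bar G_k=\int G_{k,a}\,\mu_k(da)$.

Now $\nu_k=\nu_{k-1}(1-\epsilon\bar G_k)/(1-\epsilon)$. By (7), Lemma 2 applies with $\eta=\epsilon$. Hence every $\nu_k$ is a positive probability density.

*Step 2: denoising a complete row.* Start from $X$ and visit $k=1,\dots,d$. In state $x$, propose $a\sim\mu_k$ and replace $x_k$ by $a$ with probability

$$\alpha_k(a,x)=\epsilon\,\frac{\nu_k(x^{k,a})}{\nu_{k-1}(x)}=\frac{\epsilon}{1-\epsilon}\big(G_{k,a}(x)-\epsilon\bar G_k(x)\big)\le2\epsilon M. \tag{9}$$

Let $\hat X$ be the final state, and let $A$ be the set of steps with no replacement.

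Suppose the state before step $k$ has density $\nu_{k-1}$. A replacement with old value $b$ and new state $y$ has density

$$\nu_{k-1}(y^{k,b})\,\alpha_k(y_k,y^{k,b})=\epsilon\,\nu_k(y)$$

with respect to $\mu_k(db)\mu(dy)$. No replacement, with state $y$, has density

$$\nu_{k-1}(y)-\epsilon\int\nu_k(y^{k,a})\,\mu_k(da)=(1-\epsilon)\nu_k(y).$$

So the new state has density $\nu_k$. It is independent of the record of step $k$, which consists of the replacement indicator and the discarded value, if any. A replacement has probability $\epsilon$, and the discarded value $X_k$ has law $\mu_k$.

Each step uses only the current state and fresh randomness. By induction, the $d$ records and $\hat X$ are mutually independent. This is the joint law claimed in (a).

*Step 3: denoising an incomplete row.* Let $v_S$ be the bounds of $\Lambda_k$, and write

$$-\bar G_k=\sum_S(v_S-\bar G_{k,S})-\sum_Sv_S .$$

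Absorb the last sum into the constant term. Then $G_{k,a}-\epsilon\bar G_k$ has a nonnegative expansion with bounds $(1+\epsilon)v_S$. Its constant term is at least $e^{-2K}-\epsilon M\ge e^{-2K}/2$. With $u=\epsilon e^{-2K}/2$, the function

$$f_k=(\alpha_k-u)/(1-u)$$

therefore has a nonnegative expansion with bounds $2\epsilon v_S$.

Step $k$ can now be performed as follows. Draw $U_k\sim\text{Bernoulli}(u)$ and toss a coin with probability $f_k$. Replace $x_k$ if $U_k=1$ or the coin shows heads. The current state is the input with some coordinates replaced by known proposals, so this is a coin procedure.

Put $\pi=1-\delta/2$. By Lemma 2 and (7),

$$\|f_k\|_\gamma\le2\epsilon M\le\tfrac12,\qquad 2\sum_k\|f_k\|_{\gamma,l}\le4\epsilon B\le\tfrac\delta2=\pi-1/\gamma .$$

So Lemma 1 generates the coins from $(V,X_V)$, where $V$ is independent of $U$.

The set $\{k:U_k=1,\ k\notin V\}$ contains each index independently with probability $u(1-\pi)=p$. It thus has the same law as the missing set $m$. Given $m$, draw $(U,V)$ conditionally on this set being $m$. Under MCAR$(p)$, the pair $(U,V)$ then has the required law and is independent of $(X,Y)$.

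Every entry in $V$ is observed. Every missing entry has $U_k=1$ and is replaced. Hence $\hat X$ is computed from observed data alone, and $(X,\hat X,A)$ has the law found in Step 2. This proves (a). Part (b) follows from Proposition 3 and the identity $Tg_S=(1-\epsilon)^{|S|}g_S$.

*Step 4: retention.* Let $\mathbb E[Y\mid X]=g_1(X_j)+g_2(X_{-j})$. Then $\mathbb E[Y\mid\hat X]$ equals $(1-\epsilon)g_1(\hat X_j)$ plus a function of $\hat X_{-j}$. Put

$$\sigma^2(x)=\operatorname{Var}(g_1(X_j)\mid X_{-j}=x_{-j}),$$

so that $I_j(Y;X)=\mathbb E\sigma^2(X)$. We use twice the following fact: if one probability density is at least $c$ times another, the same holds for the corresponding variances.

By (6) and Lemma 2, the terms of $\sum_k\log(1-\epsilon\bar G_k)$ that involve $j$ total at most $2\epsilon B$ in absolute value. So the conditional density of coordinate $j$ under $\nu_d$ is at least $e^{-4\epsilon B}$ times that under $\nu_0$. Hence

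$$I_j(Y;\hat X)\ge(1-\epsilon)^2e^{-4\epsilon B}\,\mathbb E\sigma^2(\hat X).$$

Since $X$ and $\hat X$ agree on $A$, (4) gives

$$\sigma^2(\hat X)\ge\sigma^2(X)\exp\Big(-4\sum_{S\ni j}\|\phi_S\|_\infty\mathbf 1\{S\not\subseteq A\}\Big).$$

By (9), $\mathbb P(S\not\subseteq A\mid X)\le2\epsilon M|S|$. Also $|S|\le\lambda^{|S|}/(\lambda-1)$. Jensen's inequality conditional on $X$ now gives

$$\mathbb E\sigma^2(\hat X)\ge e^{-8\epsilon MK/(\lambda-1)}\,\mathbb E\sigma^2(X).$$

This proves (c). ∎

### 3.3 The Critical Missingness Rate

Theorem 1 concerns small $p$. By allowing dependent Berkson errors, we can reach every rate below a critical value. No imputation can go past it.

**Theorem 2.** *Fix $\lambda>1$ and $K>0$, and assume MCAR$(p)$.*

*(a) If $p<1-1/\lambda$, every $P_X\in\mathcal G(\lambda,K)$ has an exact imputation with $\hat X\sim\mu$ and retention at least $c(\lambda,K,p)>0$.*

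*(b) If $p>1-1/\lambda$, there are laws in $\mathcal G(\lambda,K)$ on $\{\pm1\}^d$ for which $\sup I_j(Y;\hat X)\to0$ as $d\to\infty$. The supremum is over all valid imputations, all $j$ and all responses with $|Y|\le1$. The best retention of a valid imputation also tends to zero.*

For the pairwise models described after (4), part (a) covers every $p<1$.

*Proof of (a).* Choose $\gamma$ with $1/(1-p)<\gamma<\lambda$, and use the notation of Lemma 2. At step $k$, toss a coin with probability $\eta G_k(X)$, where

$$G_k=\exp\sum_{S\ni k}(w_S-h_{k,S})\ge1 .$$

This expansion is nonnegative and dominated by $\Lambda_k$. On heads, delete $h_k$ from $H_{k-1}$. On tails, add $\log(1-\eta G_k)$. Since $G_k\propto e^{-h_k}$, Bayes' rule shows that $X$ has density proportional to $e^{H_k}$ given the first $k$ outcomes.

Let $A$ be the set of heads. Once $h_k$ is deleted, no later term involves $k$. So, given $A$, the vector $X_A$ has law $\bigotimes_{j\in A}\mu_j$ and is independent of $X_{A^c}$. Set $\hat X_A=X_A$, and draw the other coordinates independently from their laws $\mu_j$. Then $\hat X\sim\mu$ and (5) holds.

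To run this on incomplete data, assign the constant term of $G_k$ to the set $\{k\}$. Every term of $f_k=\eta G_k$ then contains $k$, and

$$\|f_k\|_\gamma\le\eta(M+\gamma),\qquad \sum_k\|f_k\|_{\gamma,l}\le\eta(B+\gamma).$$

For a small enough $\eta=\eta(\lambda,K,p)>0$, both lemmas apply, with $V=o$ and $\pi=1-p$. The last assertion of Lemma 1 gives $A\subseteq o$, so $\hat X$ is an imputation.

We have $\mathbb P(A=[d])\ge\eta^d$, so Proposition 3 gives exactness. Finally, conditional densities under (4) are at most $e^{2K}$. For the responses in the definition of retention, this gives

$$I_j(Y;\hat X)=\mathbb P(j\in A)^2\operatorname{Var}_{\mu_j}(g_1)\ge\eta^2e^{-2K}I_j(Y;X). \qquad ∎$$

*Proof of (b).* Take $\mu$ uniform and $H=K\lambda^{-d}x_1\cdots x_d$. Put

$$w=\tanh(K\lambda^{-d}),\qquad \pi=1-p<1/\lambda,\qquad \chi_S=\prod_{l\in S}x_l .$$

By symmetry, let $j=1$, and write $J=\{2,\dots,d\}$. Then $X_J$ is uniform and $\mathbb E[X_1\mid X_J]=w\chi_J$.

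Let $h=\mathbb E[Y\mid\hat X]-\mathbb E[Y\mid\hat X_J]$ and $\psi(x)=\mathbb E[h\mid X=x]$. By (2), $\mathbb E[\psi(X)\mid X_J]=0$. Therefore $\psi=g(x_J)(x_1-w\chi_J)$ for some $g$, and

$$I_1(Y;\hat X)=\mathbb E[Yh]=\mathbb E[Y\psi(X)]\le2\|g\|_{L^2(\mu)}. \tag{10}$$

The imputation sees only observed entries. So $\psi(x)=\mathbb E_RF(x_o,R)$ for a function $F$ with $|F|\le2$. Write $c_S(\cdot)$ for the coefficient of $\chi_S$. With $x\sim\mu$,

$$c_S(\psi)=\mathbb E\big[F\,\chi_S\mathbf 1\{S\subseteq o\}\big].$$

The functions $\pi^{-|S|/2}\chi_S\mathbf 1\{S\subseteq o\}$ are orthonormal. A direct bound and Bessel's inequality give

$$|c_S(\psi)|\le2\pi^{|S|},\qquad \sum_S\pi^{-|S|}c_S(\psi)^2\le4 .$$

For $S\subseteq J$, the form of $\psi$ implies

$$c_S(g)=c_{S\cup\{1\}}(\psi)=-c_{J\setminus S}(\psi)/w .$$

Let $s=\lfloor\sqrt d\rfloor$. Use the first identity when $|S|>s$ and the second otherwise. This yields

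$$\|g\|_{L^2(\mu)}^2\le4\pi^s+4d^s\pi^{2(d-1-s)}w^{-2}=4\pi^s+e^{o(d)}(\pi\lambda)^{2d}\longrightarrow0 .$$

With (10), this proves the first claim. The second follows by taking $Y=X_1$, for which $I_1(Y;X)=1-w^2$. ∎

### 3.4 Hidden Markov Models

Hidden Markov models are the standard designs for knockoffs in genetics [5]. For them, the construction of Theorem 1 is efficient and stays within the model class.

**Proposition 4.** *Let $X$ follow a finite hidden Markov model whose transition and emission probabilities are all at least $b\in(0,1)$. Let $\mu$ be uniform, and assume MCAR$(p)$ with $p\le p_0(b)$. Then (a)–(c) of Theorem 1 hold with $\epsilon=C(b)p$, for an imputation that uses polynomially many arithmetic operations in $d$. The vector $\hat X$ follows a hidden Markov model with the same hidden chain and emission laws $(e_k-\epsilon\mu_k)/(1-\epsilon)$, where $e_k$ are the original emission laws.*

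*Proof.* All implied constants depend only on $b$. Given any set of emissions, the hidden chain is Markov in both directions. Its forward kernels are proportional to $Q(z,z')\beta(z')$, where $b\le Q\le1$ is the transition matrix and $\beta$ is the likelihood of the remaining emissions. Each row thus dominates $b$ times a common distribution. The same holds backward. So changing an emission, or all emissions beyond it, has an effect on the hidden state that contracts by $1-b$ per step in total variation.

Telescope $\log P(x_k\mid x_1,\dots,x_{k-1})$ over the length of the conditioning window. This gives interactions on intervals of length $s$, of size $O((1-b)^s)$. Hence $P_X\in\mathcal G(\lambda,K)$ with $\lambda,K$ depending only on $b$. Steps 1, 2 and 4 of the proof of Theorem 1 therefore apply for small $\epsilon$.

Operation (8) changes only the $k$-th emission law, in the way stated. For $\epsilon\le b/2$, all single-site conditional densities of all $\nu_k$ lie in $[b/2,1/b]$. Therefore

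$$\alpha_k(a,x)=\epsilon\,\frac{\nu_k(a\mid x_{-k})}{\nu_{k-1}(x_k\mid x_{-k})}\in[u,\ 2\epsilon/b^2],\qquad u:=\epsilon b^2/2 .$$

By the contraction above, changing coordinates at distance more than $s$ from $k$ changes $\alpha_k$ by at most $r_s=C'\epsilon(1-b)^s$.

We redo Step 3 with a shorter expansion. Let $x^{[s]}$ agree with $x$ within distance $s$ of $k$, and equal a fixed symbol elsewhere. Define

$$y_{-1}=u,\qquad y_s=\max\{y_{s-1},\ \alpha_k(a,x^{[s]})-r_s\}\quad(0\le s<d),\qquad y_d=\alpha_k(a,x).$$

Then $\alpha_k(a,x)-2r_s\le y_s\le\alpha_k(a,x)$. Consequently

$$f_k=\sum_{s=0}^d\frac{y_s-y_{s-1}}{1-u}$$

is a nonnegative expansion. Its $s$-th term is $O(\epsilon(1-b)^s)$ and reads only coordinates within distance $s$ of $k$.

With $\gamma=(1-b)^{-1/4}$, both $\|f_k\|_\gamma$ and $\sum_k\|f_k\|_{\gamma,l}$ are $O(\epsilon)$. Take $\pi=(1+1/\gamma)/2$, and choose $\epsilon$ so that $u(1-\pi)=p$. For small $p$, Lemma 1 applies and Step 3 goes through.

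Each $f_k$ has at most $d+1$ terms, computed by forward–backward recursions. The expectations in Lemma 1 are sums of explicit products over these terms. The total cost is therefore polynomial. ∎

### 3.5 FDR Control

Algorithm 1 combines the imputation with knockoffs. Its imputed rows are i.i.d. with a known law, and $\mathcal H_0\subseteq\mathcal H_0^{\rm imp}$. It therefore satisfies (1) for every $N$, $d$ and $P_{Y\mid X}$. The same imputed matrix can be used for any number of responses.

> **Algorithm 1: Berkson imputation followed by knockoffs**
>
> **Input:** incomplete rows, responses, $P_X$, $p$, $q$.
>
> 1. Impute each row independently, using Theorem 1, Theorem 2(a) or Theorem 3 below.
> 2. Sample knockoffs for the law of $\hat X$, which is $\nu_d$, $\mu$ or $P_X$, respectively.
> 3. Apply the knockoff+ filter at level $q$.
>
> **Output:** $\hat S$.

Two further mechanisms reduce to MCAR$(p)$.

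*Known informative missingness.* Suppose that, given $(X,Y)$, entries are observed independently with known probabilities $\pi_j(X_j,Y)\ge1-p$. Keeping each observed entry with probability $(1-p)/\pi_j(X_j,Y)$ produces MCAR$(p)$. This covers mechanisms that are not MAR.

*Unknown rates.* Suppose the data are MCAR, with entries missing independently at unknown column rates of at most $p/2$. For each column, draw a $\text{Binomial}(N,p)$ target, and erase uniformly chosen entries until that many are missing. If some column already exceeds its target, select nothing. By a Chernoff bound, this has probability at most $de^{-Np/12}$. Otherwise the pattern coincides with the MCAR$(p)$ pattern obtained by uniformly adding or removing missing entries to meet the targets. So (1) still holds exactly.

## 4 Gaussian Designs

### 4.1 Setup

Gaussian interactions are unbounded, so (4) does not cover them. A linear construction is available instead, and it does not use the law of $R$.

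Let $X\sim\mathcal N(0,\Sigma)$, and let $\Theta=\Sigma^{-1}$ have condition number at most $\kappa$, where $\kappa>1$. Distances refer to the graph of nonzero entries of $\Theta$. For a missing set $m$, put

$$r=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad D_j=\max\{\operatorname{dist}(j,m)-1,\,0\},\qquad a_j=\frac{1-r^{2D_j}}{1+r^{2D_j}},$$

with $a_j=1$ when $D_j=\infty$. Let $\mathbf A=\operatorname{diag}(a_j)$, and impute

$$\hat X\mid X,R\ \sim\ \mathcal N\big(\Sigma\mathbf A\Theta X,\ \ \Sigma(\Theta-\mathbf A\Theta\mathbf A)\Sigma\big). \tag{11}$$

### 4.2 Results

**Theorem 3.** *Under any MCAR mechanism, (11) is a valid imputation and $\hat X\sim\mathcal N(0,\Sigma)$. It is exact if $\mathbb P(m=\emptyset)>0$. If $\mathbb E[Y\mid X]=\beta_jX_j+g_2(X_{-j})$, then $\mathbb E[Y\mid\hat X]$ equals $\bar a_j\beta_j\hat X_j$ plus a function of $\hat X_{-j}$, where*

$$\bar a_j=\mathbb E a_j\ge\kappa^{-1/2}\,\mathbb P(j\text{ and its neighbors are observed}).$$

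*Proof.* We have $a_j=0$ on $m$ and on its neighbors. So $\mathbf A\Theta X$ involves only observed entries.

We next show that $\Theta-\mathbf A\Theta\mathbf A\succeq0$. Graph components with no missing entry contribute zero blocks, so assume all $D_j$ are finite. With $\omega=\log(1/r)$, we have $a_j=\tanh(\omega D_j)$ and $\cosh\omega=(\kappa+1)/(\kappa-1)$. Hence

$$(1-a_ia_j)\Theta_{ij}=\frac{\cosh(\omega(D_i-D_j))\,\Theta_{ij}}{\cosh(\omega D_i)\cosh(\omega D_j)} .$$

Whenever $\Theta_{ij}\neq0$, we have $|D_i-D_j|\le1$. So the numerators form the matrix

$$\frac{\kappa\Theta-\mathbf J\Theta\mathbf J}{\kappa-1},\qquad \mathbf J=\operatorname{diag}\big((-1)^{D_j}\big).$$

This is positive semidefinite, because $\mathbf J$ is orthogonal and $\kappa$ bounds the condition number. Thus (11) is well defined.

Given $R$, the pair $(X,\hat X)$ is centered Gaussian, with $\operatorname{Cov}(\hat X)=\Sigma$ and $\operatorname{Cov}(X,\hat X)=\mathbf A\Sigma$. So $\xi=X-\mathbf A\hat X$ is independent of $\hat X$ given $R$. The conditional law of $\hat X$ does not depend on $R$, so $\hat X\perp(R,\xi)$. The identity $X_j=a_j\hat X_j+\xi_j$ shows that the imputation is Berkson.

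Validity and the regression formula now follow from Proposition 3 and its proof. The bound on $\bar a_j$ holds because $D_j\ge1$ implies $a_j\ge2\sqrt\kappa/(\kappa+1)\ge\kappa^{-1/2}$.

For exactness, take $g$ and $T$ as in that proof. The function $\Psi(t)=\mathbb E g(X+t)$ is entire, and

$$\mathbb E\,Tg(\hat X+t)=\mathbb E\,g(X+\mathbf At)=\mathbb E\,\Psi(\mathbf At).$$

So the Taylor coefficient of $\prod_lt_l^{n_l}$ is multiplied by $\mathbb E\prod_la_l^{n_l}\ge\mathbb P(m=\emptyset)>0$. If $Tg$ is free of $x_j$, it follows that $\Psi$ is free of $t_j$. Gaussian convolution is injective on bounded functions and commutes with translations. Hence $g$ is almost everywhere free of $x_j$. ∎

Losing the neighbors of a missing entry is unavoidable for any single imputation that is valid under all MCAR mechanisms. To see this, take a deterministic pattern with $k\in m$, a neighbor $j$ of $k$, and a bounded response. Define $\psi$ for variable $j$ as in the proof of Theorem 2(b). It is bounded, is free of $x_k$, and satisfies $\mathbb E[\psi(X)\mid X_{-j}]=0$. As $x_k$ varies, the conditional mean of $X_j$ covers $\mathbb R$. The same injectivity then gives $\psi=0$, so $I_j(Y;\hat X)=0$.

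The simulations in [1] use $\Sigma_{ij}=\rho^{|i-j|}$ with $d=700$. There, the target FDR was exceeded more often when the non-null variables had missing entries. Theorem 3 gives (1) in that setting, with the same knockoff sampler.

For this design the graph is a path. The eigenvalues of $\Sigma$ lie between $(1-\rho)/(1+\rho)$ and its reciprocal, so we may take $r=\rho$. Under MCAR$(p)$, we have $\mathbb P(D_j\ge s)\ge(1-p)^{2s+1}$. Writing $a(s)=(1-\rho^{2s})/(1+\rho^{2s})$, we obtain

$$\bar a_j\ge\sum_{s\ge1}\big(a(s)-a(s-1)\big)(1-p)^{2s+1}. \tag{12}$$

Table 2 evaluates this bound, which holds for every $j$ and $d$. For comparison, at $d=700$ and $p=0.01$, a row is complete with probability below $10^{-3}$.

**Table 2: The bound (12) on the retained fraction of a linear coefficient, rounded down.**

| | $p=0.01$ | $p=0.05$ | $p=0.10$ |
|---|---|---|---|
| $\rho=0.2$ | 0.96 | 0.85 | 0.71 |
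| $\rho=0.5$ | 0.95 | 0.81 | 0.65 |
| $\rho=0.8$ | 0.92 | 0.67 | 0.47 |

## 5 Discussion and Relevant Work

Several limitations remain. As in [1], $P_X$ must be known. The constants in Theorems 1 and 2 are free of the dimension but exponential in $K$, and they are too conservative for direct use. For general members of $\mathcal G(\lambda,K)$, the expansions may have exponentially many terms. We claim polynomial time only for hidden Markov and Gaussian designs. Theorem 3 retains little signal when $\Theta$ is dense. Theorem 2 leaves the case $p=1-1/\lambda$ open, and its negative part does not address approximate validity.

The closest work is [1], which poses the problem and solves it under MAR and MIR. Xie et al. [6] construct knockoffs with missing data using a parametric joint model that includes the response. Wang et al. [7] combine knockoffs with multiple imputation and rely on a correct imputation model. Robinson and Lall [8] give an asymptotically calibrated test of the null in the imputed data. Their extension to the original null requires a consistent imputer that conditions on the tested variables. Test-wise deletion [9] needs rows in which the whole conditioning set is observed. Guarantees for linear regression after conditional-mean imputation are given in [10], and Le Morvan et al. [11] study how imputation changes the regression function in prediction. We know of no earlier imputation that preserves the null set for all responses with dimension-free retention.

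The proofs draw on several existing ideas. Step 2 of Theorem 1 is the time reversal used in diffusion models [12], continued past the data distribution. Extrapolating toward negative added noise is also the idea behind SIMEX [13]. Lemma 2 is related to the persistence of the Gibbs property under short-time noise [14]. Nonnegative expansions are decompositions in the style of Kalikow [15]. Lemma 1 uses sequential domination by product measures [16]. A non-adaptive domination bound with the same exponential weights is due to Spinka [17, Lemma 2.1]. The coins in Theorem 2(a) are a sequential form of Nummelin splitting [18]. The rate $r$ in Theorem 3 is the classical decay rate for inverses of sparse matrices [19].

## 6 Conclusion

Preserving the null hypothesis set under imputation requires no assumption on the response. For the designs and mechanisms studied here, missing entries can be turned into Berkson error. This leaves every Markov boundary unchanged, at a cost in signal that does not grow with the dimension. Model-X knockoffs can then be run on the imputed data with their original finite-sample guarantee, even when the important variables are the ones with missing values.
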